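\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\Hopt}{H_{\mathrm{opt}}}

\title{On Block Reflexive Generalized Inverses of Chebyshev Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverting an $r\times r$ submatrix of a rank-$r$ real matrix $A$ gives a
reflexive generalized inverse with at most $r^2$ nonzeros. Fampa and Lee showed
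that its (vector) 1-norm can be made at most $r^2$ times the minimum over all
generalized inverses. We reduce this factor to $O(\log^{28} 2r)$ when the
$r\times r$ minors of $A$ have weakly the same sign, with no condition on
smaller minors. The result follows from a theorem on interpolation: for every
$r$-dimensional Chebyshev system and every probability measure, there are
exactly $r$ nodes whose Lebesgue function has mean $O(\log^{14} 2r)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A generalized inverse that is applied to many right-hand sides should be sparse
and have small entries. Fampa and Lee \cite{FL} proposed to obtain one by
inverting a single $r\times r$ submatrix, where $r$ is the rank. They proved
that this construction attains the minimum 1-norm when $r=1$, and when $r=2$
and the matrix is nonnegative. For general $r$, they obtained a factor of $r^2$.
They asked whether the submatrix can be chosen better, and what conditions on
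the matrix allow one to go beyond rank 2. We give a sign condition, satisfied
by all matrices of rank at most 2 and by many classical matrices of every rank,
under which the same construction loses only a polylogarithmic factor.

{\bf Notation:} We write $\|H\|_1$ for the sum of the absolute values of the
entries of $H$, and $\|H\|_F$ for the Frobenius norm. Distances between
matrices are in the spectral norm. The submatrix with rows $X$ and columns $Y$
is $H[X,Y]$. We use $I$ for an identity matrix, $X^c$ for the complement of
$X$, and $D_X$ for the diagonal 0/1 matrix indicating $X$. For a vector $\mu$,
we put $\mu(X):=\sum_{x\in X}\mu_x$. All implied constants are absolute.

\subsection{Generalized inverses and the block construction}

Let $A\in\R^{m\times n}$ have rank $r\ge1$. We use three of the Penrose
properties \cite{Penrose} of $H\in\R^{n\times m}$:
\begin{align}
&AHA=A, \tag{P1}\label{P1}\\
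&HAH=H, \tag{P2}\label{P2}\\
&(AH)^\top=AH. \tag{P3}\label{P3}
\end{align}
A solution of \ref{P1} is a \emph{generalized inverse}. It is \emph{reflexive}
if it satisfies \ref{P2}, or equivalently if it has rank $r$. It is
\emph{ah-symmetric} if it satisfies \ref{P3}, and then it solves least-squares
problems. Let $\Hopt$ minimize $\|H\|_1$ subject to \ref{P1}.

Given a nonsingular $r\times r$ submatrix $A[\sigma,\tau]$, the \emph{block
solution} has $H[\tau,\sigma]=A[\sigma,\tau]^{-1}$ and zeros elsewhere. It is a
reflexive generalized inverse. If the submatrix locally maximizes the absolute
determinant, then $\|H\|_1\le r^2\|\Hopt\|_1$ \cite{FL}. Xu, Fampa, Lee and
Ponte \cite{XFLP} repaired the proof of this bound and showed that it is tight
for the local search. They also obtained the factor $r$ for ah-symmetric
generalized inverses with $r$ nonzero rows. Recently, Fampa and Lee \cite{FL26}
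obtained the factor $\sqrt{2r}$, relative to the best ah-symmetric reflexive
generalized inverse, by allowing $2r$ nonzero rows.

\subsection{Chebyshev matrices}

\begin{definition}
An $r$-dimensional subspace of $\R^m$ is \emph{Chebyshev} if it is the column
space of an $m\times r$ matrix whose $r\times r$ minors are all nonnegative. It
is \emph{strict} if they are all positive. A matrix is \emph{Chebyshev} if,
after permuting and negating some of its rows and columns, its column space and
its row space are both Chebyshev.
\end{definition}

These subspaces are often called weak Chebyshev and Haar spaces, respectively
\cite{KS}. A rank factorization shows that $A$ is Chebyshev exactly when, after
such permutations and negations, its $r\times r$ minors have weakly the same
sign. Examples include:
\begin{itemize}
\item every matrix of rank at most 2 (move vectors into a half-plane, and sort
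them by angle);
\item every totally nonnegative matrix;
\item every rank-$r$ matrix with entries $\sum_{k,l=0}^{r-1}c_{kl}x_i^ky_j^l$,
for arbitrary real coefficients, and likewise with $r$ real exponentials or
$r$ B-splines in place of the powers.
\end{itemize}

\begin{theorem}\label{thm:block}
Every Chebyshev matrix of rank $r\ge1$ has a block solution $H$ with
\[
\|H\|_1\le O(\log^{28}2r)\,\|\Hopt\|_1 .
\]
\end{theorem}

Maximizing the determinant does not achieve this, even on Chebyshev matrices
(see \S\ref{sec:remarks}). Instead, we treat the choice of the submatrix as a
choice of interpolation nodes. A set $B$ of $r$ coordinates is a \emph{basis}
for an $r$-dimensional $\U\subseteq\R^m$ if each $f\in\U$ is determined by its
values on $B$. Its \emph{interpolation matrix} $\Pi\in\R^{m\times m}$ sends a
vector to the member of $\U$ that agrees with it on $B$. The columns of $\Pi$
indexed by $B$ are the Lagrange functions, and its other columns are zero.

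\begin{theorem}\label{thm:interp}
Let $\U\subseteq\R^m$ be Chebyshev, of dimension $r\ge1$, and let
$\mu\in\R^m$ be nonnegative. Then some basis has an interpolation matrix $\Pi$
satisfying
\[
\sum_{x,i}\mu_x|\Pi_{xi}|\le O(\log^{14}2r)\sum_x\mu_x .
\]
\end{theorem}

For polynomials on an interval, Chebyshev nodes give a logarithmic bound
\cite{Cheney}. For the cut space of a graph, the left-hand side is the total
stretch of a spanning tree \cite{AKPW}, and a logarithmic bound is known for
series-parallel graphs \cite{EP}. We know of no earlier polylogarithmic bound
for interpolation from arbitrary Chebyshev spaces.

In \S\ref{sec:reduce}, we reduce both theorems to finding one set of
coordinates that some basis nearly decouples from the rest. Our candidate bases
are alternation sets for random weights (\S\ref{sec:alt}). Their cost is
controlled by the number of nodes that move past a point when the weights
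change. If this number is always small, we are done. If it is large, then the
tools of \S\ref{sec:thin} give a long nested family of intervals across which
influence decays, and we cut there (\S\ref{sec:approx}).

\section{Block solutions and interpolation}\label{sec:reduce}

\begin{proof}[Proof of Theorem \ref{thm:block} from Theorem \ref{thm:interp}]
Permutations and negations do not affect the statement. Apply Theorem
\ref{thm:interp} to the column space of $A$, with $\mu$ the absolute column
sums of $\Hopt$. This gives a basis $\sigma$ whose interpolation matrix satisfies
$\|\Hopt\Pi_1\|_1\le O(\log^{14}2r)\|\Hopt\|_1$. Apply it again to the row
space, with $\mu$ the absolute row sums of $\Hopt\Pi_1$, to get $\tau$ and
$\Pi_2$. Then $H:=\Pi_2^\top\Hopt\Pi_1$ satisfies the claimed bound. It
satisfies \ref{P1}, because $\Pi_1A=A=A\Pi_2^\top$. It is supported on
$\tau\times\sigma$, and $A[\sigma,\tau]$ is nonsingular, so \ref{P1} forces
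$H[\tau,\sigma]=A[\sigma,\tau]^{-1}$.
\end{proof}

\begin{corollary}\label{cor:ah}
Suppose that the row space of $A$ is Chebyshev. Then $A$ has an ah-symmetric
reflexive generalized inverse with exactly $r$ nonzero rows, whose 1-norm is
within a factor $O(\log^{14}2r)$ of the minimum over all ah-symmetric
generalized inverses.
\end{corollary}

\begin{proof}
Let $H_0$ be a minimizer, and take $\mu$ to be its absolute row sums. Then
$H:=\Pi^\top H_0$ has $AH=AH_0$. Having only $r$ nonzero rows, it is reflexive.
\end{proof}

\begin{corollary}
Let $u_1,\dots,u_r\in C[a,b]$ be linearly independent, with
$\det(u_k(x_j))\ge0$ whenever $x_1<\dots<x_r$. For every probability measure
$\mu$ on $[a,b]$, there are $r$ nodes whose Lagrange functions $\ell_j$ satisfy
$\int\sum_j|\ell_j|\,d\mu=O(\log^{14}2r)$.
\end{corollary}

\begin{proof}
Add normalized Lebesgue measure to $\mu$, so that $\int|f|\,d\mu$ is a norm on
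the span of the $u_k$. By uniform continuity, some finitely supported $\mu'$ of
mass 2 has $\int|f|\,d\mu\le2\int|f|\,d\mu'$ on this span. Apply Theorem
\ref{thm:interp} to $\mu'$.
\end{proof}

For given $\mu$ and $\Pi$, let
$c(X,Y):=\sum_{x\in X}\sum_{i\in Y}\mu_x|\Pi_{xi}|$. Sections
\ref{sec:alt}--\ref{sec:approx} prove the following.

\begin{proposition}\label{prop:key}
For every sufficiently large $N$, there is $\Gamma=O(\log^{14}N)$ with the
following property. Let $\U\subseteq\R^m$ be strict and nonzero, and suppose
that $\mu_x\ge1$ for all $x$ and $\sum_x\mu_x\le N$. Then there are a basis $B$
and a nonempty interval $K\subseteq\{1,\dots,m\}$ with
\[
c(K,K)\le\Gamma\mu(K),\qquad c(K,K^c)+c(K^c,K)\le\tfrac12\mu(K).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:interp} from Proposition \ref{prop:key}]
Call $\sum_{x,i}\mu_x|\Pi_{xi}|$ the \emph{cost} of a basis. First we show, by
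induction on $m$ with $N$ fixed, that under the hypotheses of the proposition
some basis has cost at most $(2\Gamma+1)\sum_x\mu_x$. (The zero space has
cost 0.)

Take $B$, $\Pi$ and $K$ from the proposition. Let $\U'$ consist of the members
of $\U$ that vanish on $B\cap K$, restricted to $K^c$. Up to sign and a common
factor, its maximal minors are those of $\U$ whose row sets meet $K$ in
$B\cap K$. It becomes strict when we negate each coordinate that is preceded by
an odd number of elements of $B\cap K$. Let $B'$ be any basis for $\U'$, with
interpolation matrix $\Pi'$ padded by zeros. Then $(B\cap K)\cup B'$ is a basis
for $\U$. Interpolating first on $B\cap K$, and then correcting on $B'$, we see
that its interpolation matrix is
\[
\Pi D_K+(I+D_K\Pi)\,\Pi'\,(I-\Pi D_K).
\]
So its cost is at most
$(\Gamma+\frac12)\mu(K)+\sum_{y,z\in K^c}\mu'_y|\Pi'_{yz}|\,\omega_z$, where
\[
\mu'_y:=\mu_y+\sum_{x\in K}\mu_x|\Pi_{xy}|,\qquad
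\omega_y:=1+\sum_{i\in K}|\Pi_{yi}|.
\]
After dividing coordinate $y$ of $\U'$ by $\omega_y$, the last double sum is the
cost of $B'$ for the masses $\mu'_y\omega_y\ge1$. We have $\omega_y=1$ for
$y\in B$, and $\mu'_y=\mu_y$ for $y\notin B$. Therefore
\[
\sum_{y\in K^c}\mu'_y\omega_y=\mu(K^c)+c(K,K^c)+c(K^c,K)
\le\sum_x\mu_x-\tfrac12\mu(K).
\]
Choosing $B'$ by induction gives the bound.

Now consider the general case. As there are finitely many bases, we may assume
that $\mu>0$. We may also assume that $\U$ is strict. Indeed, multiplying $\U$
by the totally positive matrix $(e^{-t(i-j)^2})$ makes it strict, by the
Cauchy--Binet formula. Along some sequence $t\to\infty$, the good basis is
constant and its interpolation matrices, which are bounded, converge. The limit
is an interpolation matrix for $\U$.

Finally, for every $d$-dimensional subspace of $\R^m$, there is $\hat\mu\ge0$
with $O(d\log2d)$ nonzeros such that
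$\sum\mu_x|f_x|\le\sum\hat\mu_x|f_x|\le2\sum\mu_x|f_x|$ on that subspace
\cite{Talagrand,CP}. Apply this to the span of $\U$ and the all-ones vector, and
restrict $\U$ to the $\hat m=O(r\log2r)$ coordinates in the support of
$\hat\mu$. Scale $\hat\mu$ to have sum $\hat m$, and add 1 to each entry. The
first part of the proof now applies with $N=O(\hat m)$. Because each column of
$\Pi$ lies in $\U$, we lose only a constant factor on returning to $\mu$.
\end{proof}

From now on, $\U\subseteq\R^m$ is strict and has dimension $r\ge1$, the number
$N\ge m$ is sufficiently large, and $L:=\ln N$.

\section{Alternating bases}\label{sec:alt}

We place $1,\dots,m$ on a circle. An \emph{arc} is a set of cyclically
consecutive coordinates, and its \emph{ends} are \emph{gaps} between
coordinates. Cramer's rule gives two standard facts.
\begin{itemize}
\item For $x\notin B$ and $i\in B$, the sign of $\Pi_{xi}$ is $(-1)^k$, where
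$k$ is the number of elements of $B$ strictly between $x$ and $i$.
\item No nonzero $f\in\U$ weakly alternates in sign on $r+1$ coordinates.
\end{itemize}
Moving the first coordinate to the end and multiplying it by $(-1)^{r-1}$
preserves strictness, and it does not change any $|\Pi_{xi}|$. So we can start
the linear order at any gap, which we call the \emph{root}.

Fix a root and positive weights $w\in\R^m$. A basis $B=\{b_1<\dots<b_r\}$ is
\emph{alternating} if the vector $g\in\U$ with $g_{b_j}=(-1)^jw_{b_j}$ satisfies
$|g_x|\le w_x$ for all $x$. We call $w$ \emph{generic} if no $f\in\U$ has
$|f_x|=w_x$ on more than $r$ coordinates; this excludes finitely many
hyperplanes. The next lemma is a discrete form of the classical alternation
theorem \cite{KS}.

\begin{lemma}\label{lem:exist}
An alternating basis exists. The vector $g$ is unique and is a continuous
piecewise-linear function of $w$. If $w$ is generic, then the basis is unique.
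\end{lemma}

\begin{proof}
For small $\epsilon>0$, consider the functional
$\sum_{k=1}^r(-\epsilon)^kf_k$ on $\U$, and express it in terms of the values of
$f$ on any basis. The coefficient of $f_{b_j}$ has sign $(-1)^j$. Indeed, its
leading term comes from $k=j$ if $b_j=j$. Otherwise it comes from the first
$k\notin B$, for which $\Pi_{kb_j}$ has sign $(-1)^{j-k}$. So, by
linear-optimization duality, the alternating bases are the optimal bases for
maximizing this functional subject to $|f_x|\le w_x$ for all $x$. Their
multipliers are nonzero, so the optimal solution is unique. It is linear in $w$
on each of finitely many closed cones.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $B$ and $B'$ be alternating for generic $w$ and $w'$, with any roots. Let
$X$ be an arc with $w'\le w$ on $X$ and $w'\ge w$ on $X^c$. Then
$|B'\cap X|\ge|B\cap X|-3$. If both roots are the same end of $X$, then
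$|B'\cap X|\ge|B\cap X|$.
\end{lemma}

\begin{proof}
Work in the order of $B$. If $g=g'$, then $B\cap X\subseteq B'$ by genericity.
Otherwise, $g-g'$ weakly has the sign of $g$ on $B\cap X$, and the sign of $-g'$
on $B'\setminus X$. These signs alternate, except possibly at the two ends of
$X$ and at the root of $B'$. So $|B\cap X|+|B'\setminus X|-3\le r$.

For the last statement, interchanging $(w,X)$ with $(w',X^c)$ lets us assume
that $X$ is an initial interval. If $k:=|B\cap X|>|B'\cap X|$, then $g-g'$ weakly
alternates on $b_1,\dots,b_k,b'_k,\dots,b'_r$, a contradiction.
\end{proof}

For the alternating basis, put
$\Lambda_x(Y):=\sum_{i\in Y}|\Pi_{xi}|\,w_i/w_x$. We bound this by averaging
over a monotone perturbation, in the spirit of Wegner's estimate \cite{Wegner}.

\begin{lemma}\label{lem:average}
Fix a root, an interval $Y$ in its order, and $x\notin Y$. Multiply the weights
on $Y$ by $e^t$, for $0\le t\le\theta$, and suppose that the weights are generic
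for all but finitely many $t$. Let $k(t)$ be the number of elements of the
alternating basis that are at most $x$, and let $\Delta:=\max k-\min k$, taken
over generic $t$. Then
\[
\int_0^\theta\Lambda_x(Y)\,dt\le2(\Delta+1).
\]
\end{lemma}

\begin{proof}
Wherever the basis is locally constant,
$dg_x/dt=\sum_{i\in Y}\Pi_{xi}g_i$. All nonzero terms have sign $(-1)^{k(t)}$ if
$Y$ precedes $x$, and the opposite sign if $Y$ follows $x$. So
$|dg_x/dt|=w_x\Lambda_x(Y)$, and $g_x$ is monotone while $k$ is constant. By
Lemma \ref{lem:compare}, $k$ is monotone. So the continuous function $g_x$, with
values in $[-w_x,w_x]$, has at most $\Delta+1$ monotone pieces.
\end{proof}

The last lemma of this section uses interpolation at the zeros of an extremal
function, a device from the theory of $n$-widths \cite{Pinkus}.

\begin{lemma}\label{lem:dominate}
Let $B$ be alternating for generic $w$, and let $X$ be an arc. There is a
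subspace $\F\subseteq\U$, of dimension at least $|B\cap X|-3$, on which
\[
\max_{x\notin X}|f_x|/w_x\le\max_{x\in X}|f_x|/w_x .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:compare} with $w'=w$, it suffices to find $\F$ of dimension
$k:=|B\cap X|\ge1$ when $X$ is an initial interval. For $k\le j<r$, choose
$y_j\in[b_j,b_{j+1})$ with $(-1)^jg_{y_j}>0\ge(-1)^jg_{y_j+1}$, and define
\[
z_j(f):=|g_{y_j+1}|\,f_{y_j}+|g_{y_j}|\,f_{y_j+1}.
\]
Then $z_j(g)=0$. Insert $z_j$ as a new coordinate between $y_j$ and $y_j+1$.
By multilinearity, all maximal minors remain nonnegative. The minor on
$b_1,\dots,b_k,z_k,\dots,z_{r-1}$ is positive, since its expansion contains a
positive multiple of the minor on $b_1,\dots,b_k,y_k+1,\dots,y_{r-1}+1$.

Let $f^1,\dots,f^k$ be the Lagrange functions of $b_1,\dots,b_k$ for this new
basis, and let $\F$ be their span. Then $g=\sum_{j\le k}(-1)^jw_{b_j}f^j$. For
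$x>b_k$, Cramer's rule shows that the numbers $(-1)^jf^j_x$ weakly have a
common sign. So $\sum_{j\le k}w_{b_j}|f^j_x|=|g_x|\le w_x$, which gives the
claim.
\end{proof}

\section{Thin intervals}\label{sec:thin}

\subsection{Decay of projectors}

For positive $\nu\in\R^m$, let $P^\nu$ be the orthogonal projector onto the
strict space $\diag(\nu)^{1/2}\U$. We use the following result of Lam
\cite[Theorems 2.1 and 3.1]{Lam}, which builds on \cite{Postnikov,RS}. Suppose
that the maximal minors $\Delta_B$ of a matrix are nonnegative. Then there are
numbers $F_{\pi,T}\ge0$ such that, for all $B$ and $B'$,
\begin{equation}\label{eq:TL}
\Delta_B\Delta_{B'}=\sum_\pi F_{\pi,B\cap B'},
\end{equation}
where $\pi$ runs over the noncrossing perfect matchings between $B\setminus B'$
and $B'\setminus B$.

\begin{lemma}\label{lem:decay}
Let $P=P^\nu$, let $i\ne j$, and let $X$ be the set of coordinates strictly
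between $i$ and $j$. Then
\[
P_{ij}^2\le\exp\left(-\|P[X,X^c]\|_F^2\right).
\]
\end{lemma}

\begin{proof}
Let $\Delta_B$ be the positive maximal minors of a matrix whose columns are an
orthonormal basis of the range of $P$. Draw $B$ and $B'$ independently, with
probabilities $\Delta_B^2$. Let $\chi$ be the indicator vector of $B$ minus that
of $B'$. The Cauchy--Binet formula gives
\[
\E\,\chi_i\chi_j=-2P_{ij}^2,\qquad \E\,z^{|B\cap X|}=\prod_p(1-p+pz),
\]
where $p$ runs over the eigenvalues of $P[X,X]$. Also,
$\sum_pp(1-p)=\|P[X,X^c]\|_F^2$.

Squaring \eqref{eq:TL} extends the distribution to quadruples
$(B,B',\pi,\pi')$, with probabilities $F_{\pi,T}F_{\pi',T}$, where $T=B\cap B'$.
Draw $\pi$ above the real line and $\pi'$ below it. They form disjoint simple
closed curves. Given $(T,\pi,\pi')$, the signs of $\chi$ alternate along each
curve, and the two possible patterns are chosen uniformly and independently for
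the different curves.

A curve crosses the line alternately upward and downward. So its contribution
to $\chi(X)$ is $\pm1$ if it separates the two ends of $X$, and 0 otherwise. Let
$s$ be the number of separating curves. Then
\[
\E\,2^{-s}=\E\,\zeta^{\chi(X)}=\big|\E\,\zeta^{|B\cap X|}\big|^2
=\prod_p\big(1-p(1-p)\big),
\]
where $\zeta$ is a primitive sixth root of unity.

The conditional mean of $\chi_i\chi_j$ is zero unless $i$ and $j$ lie on the
same curve. In that case no other curve separates the ends of $X$. Hence
$2P_{ij}^2\le\Pr(s\le1)\le2\,\E\,2^{-s}$, and the result follows.
\end{proof}

\subsection{Crossing blocks}

Fix a basis $B^*$ with the largest minor, and let $M$ be its interpolation
matrix. By Cramer's rule, all entries of $M$ lie in $[-1,1]$. Put
$S:=M+M^\top$. For disjoint $X$ and $Y$, the block $S[X,Y]$ is, up to
permutations, the direct sum of $M[X\setminus B^*,Y\cap B^*]$ and
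$M[Y\setminus B^*,X\cap B^*]^\top$.

Let $k:=\lceil CL^2\rceil$ for a large absolute constant $C$. Call a block
\emph{light} if it is within $N^{-10}$ of a matrix of rank at most $2k$.
Sub-blocks of light blocks are light, as are single rows and columns.

\begin{lemma}\label{lem:cross}
If $Z_1,Z_2,Z_3,Z_4$ are disjoint arcs in cyclic order, then $S[Z_1,Z_3]$ or
$S[Z_2,Z_4]$ is light.
\end{lemma}

\begin{proof}
Suppose that $S[Z_2,Z_4]$ is not light. By symmetry, we may assume that
$M[Z_2\setminus B^*,Y]$, with $Y:=Z_4\cap B^*$, has more than $k$ singular values
above $N^{-10}$. In the matrix of its top $k$ left singular vectors, choose $k$
rows $X$ with largest absolute determinant. The inverse of this submatrix has
norm at most $N$. So $Q:=M[X,Y]$ has $k$ singular values in $[N^{-11},N]$. For
some $z\in[N^{-2},N^{22}]$, at least $k/(20L)$ of them lie in
$[z^{-1/2},2z^{-1/2}]$.

Put $\Theta:=N^{100}$. Let $\nu$ be $z$ on $X$, 1 on $Y$, $\Theta$ on
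$Z:=B^*\setminus Y$, and $1/\Theta$ on the remaining set $R$. Write $M_X$ for
$M[X,B^*]$, and similarly for other sets of rows. The weighted Gram matrix of
the Lagrange functions is
\[
G=D_Y+\Theta D_Z+zM_X^\top M_X+\Theta^{-1}M_R^\top M_R\succeq I,
\]
and $P:=P^\nu$ has entries $P_{xy}=\sqrt{\nu_x\nu_y}\,M_xG^{-1}M_y^\top$.

Let $e$ be a unit vector supported on $Y$, and let $u:=G^{-1}e$. Then
$\|u\|_2\le1$, and $\|u_Z\|_2\le\Theta^{-1/2}$ because $u^\top Gu\le1$. The rows
$Y$ of $Gu=e$ now show that $u_Y$ is within $2N^{-26}$ of
$(I+zQ^\top Q)^{-1}e$. So $P[X,Y]$ is within $N^{-13}$ of
$\sqrt z\,Q(I+zQ^\top Q)^{-1}$. The latter matrix has at least $k/(20L)$
singular values that are at least $2/5$. For large $C$, we get
$\|P[X,Y]\|_F^2\ge300L$.

Take $x\notin B^*$ and $i\in B^*$, one in $Z_1$ and the other in $Z_3$. Then
$x\in R$ and $i\in Z$. The interval between them contains one of $X,Y$ and
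misses the other, so $|P_{xi}|\le N^{-150}$ by Lemma \ref{lem:decay}. Expanding
$M_{xi}=M_xG^{-1}Ge_i$ gives
\[
M_{xi}=\Theta P_{xi}+zM_xG^{-1}M_X^\top M_Xe_i
+\Theta^{-1}M_xG^{-1}M_R^\top M_Re_i .
\]
The first and last terms have absolute value at most $N^{-50}$. The middle
terms form a matrix of rank at most $|X|=k$. This applies to both summands of
$S[Z_1,Z_3]$, which is therefore light.
\end{proof}

\subsection{A hierarchy}

We measure a cut by
\[
h(X):=\ln\det\left(I+N^{16}S[X,X^c]\,S[X,X^c]^\top\right).
\]
Let $\xi$ and $\xi'$ be independent standard Gaussian vectors, and attach the
pair $(\xi_i,\,(S\xi)_i+N^{-8}\xi'_i)$ to coordinate $i$. Write $\MI(X;Y\mid Z)$
for the conditional mutual information of the pairs attached to disjoint sets.
The formula for Gaussian entropy gives $h(X)=\MI(X;X^c)$. We will use only the
chain rule and nonnegativity of $\MI$.

\begin{lemma}\label{lem:hex}
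There is $h_0=O(L^4)$, with $h(\{x\})\le h_0/10$ for all $x$, such that the
following holds. If consecutive arcs $Z_1,Z_2,Z_3,Z_4$ partition the circle,
then some arc $X$ with $h(X)\le h_0$ either contains $Z_1$ and misses $Z_3$, or
contains $Z_2$ and misses $Z_4$.
\end{lemma}

\begin{proof}
First we arrange that $S[Z_1,Z_3]$ and $S[Z_2,Z_4]$ each consist of at most two
light blocks. If one of them, say $S[Z_2,Z_4]$, is not light, then move elements
from $Z_2$ to $Z_1$ until one more move would make it light. It is now a light
block together with one row, and $S[Z_1,Z_3]$ is light by Lemma \ref{lem:cross}.

Start with $(X,Y,Z):=(Z_1,Z_2,Z_3)$, and split $Y$ into consecutive halves
$Y',Y''$. By Lemma \ref{lem:cross}, $S[X,Y'']$ or $S[Y',Z]$ is light. In the
first case move $Y''$ into $Z$, and in the second move $Y'$ into $X$. This adds
one light block to $S[X,Z]$. Repeat, assigning the last element arbitrarily.
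We have then divided $Z_2$ between $Z_1$ and $Z_3$ using $O(L)$ light blocks.
Divide $Z_4$ in the same way.

The resulting cut of the circle is covered by these blocks and by sub-blocks of
$S[Z_2,Z_4]$ and its transpose. So it is within $O(LN^{-10})$ of rank $O(Lk)$.
All of its singular values are at most $N$, and hence $h=O(L^2k)=O(L^4)$.
Singletons have $h=O(L)$.
\end{proof}

\begin{lemma}\label{lem:tree}
There are an integer $W=O(L^3)$, with $W\ge L^3$, and a binary tree of
intervals with the following properties. The top interval is $\{1,\dots,m\}$,
the leaves are singletons, and every other interval is partitioned by its two
children. For each interval $K$ of the tree, $D_KM-MD_K$ has at most $W$
singular values above $N^{-7}$.
\end{lemma}

\begin{proof}
We follow a familiar pattern for building branch decompositions (see
\cite{OS}). It suffices to split each interval $K$ with $|K|\ge2$ and
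$h(K)\le6h_0$ into two nonempty intervals with $h\le6h_0$. Indeed, $D_KM-MD_K$
has the same nonzero singular values as $S[K,K^c]$, and each one above $N^{-7}$
contributes at least $2L$ to $h(K)$.

If $h(K)\le5h_0$, we split off one element and use subadditivity of $h$.
Otherwise, for an initial interval $X$ of $K$, put $\gamma(X):=\MI(X;K^c)$. This
increases from 0 to $h(K)$, in steps of at most $h_0/10$. Put $Z_1:=K^c$, and
partition $K$ into consecutive intervals $Z_2,Z_3,Z_4$ with
\[
2h_0\le\gamma(Z_2)\le2.1h_0,\qquad 3.5h_0\le\gamma(Z_2\cup Z_3)\le3.6h_0 .
\]
If an interval $Y\subseteq K$ contains $Z_3$, and $X$ is the part of $K$ before
it, then
\[
h(Y)\ge\MI(Y;K^c\mid X)=\gamma(X\cup Y)-\gamma(X)>h_0 .
\]
So the second alternative of Lemma \ref{lem:hex} holds. It splits $K$ into
intervals $X$ and $Y$, with $Z_2\subseteq X\subseteq Z_2\cup Z_3$, and it splits
$K^c$ into $X'$ and $Y'$, so that $\MI(X\cup X';Y\cup Y')\le h_0$. Then
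\begin{align*}
h(X)&\le\MI(X;X')+h_0\le\gamma(X)+h_0\le6h_0,\\
h(Y)&\le\MI(Y;Y')+h_0\le\MI(Y;X)+\MI(Y;K^c\mid X)+h_0\\
    &\le h(K)-\gamma(X)+2h_0\le6h_0 .\qedhere
\end{align*}
\end{proof}

We fix this tree and call its intervals \emph{thin}.

\section{Approximation}\label{sec:approx}

\subsection{A metric on the gaps}

Call a basis \emph{admissible} if it is alternating, for some root, for generic
weights of the following form: for some thin $K$ and some $\lambda\in[1/N,1]$,
we have $w_x\in[\lambda,2\lambda]$ on $K$ and $w_x\in[1,2]$ on $K^c$. For an arc
$X$, define
\[
\kappa(X):=\max\left\{|B\cap X|-|B'\cap X| ~:~ B,B'\text{ admissible}\right\}.
\]
As a function of the two ends of $X$, this is a pseudometric on the gaps.
Adjacent gaps are at distance at most 1.

\begin{lemma}\label{lem:active}
Let $X_1$ and $X_2$ be arcs, and let $\rho\in\R^m$ be a probability vector.
There is $\nu$, with $\nu_x\ge\rho_x+1/N$ and $\sum_x\nu_x\le4$, such that
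$P:=P^\nu$ has the following properties.
\begin{itemize}
\item[(a)] For $X\in\{X_1,X_2\}$, the block $P[X,X^c]$ has at least
$\kappa(X)-3W$ singular values that are at least $1/9$.
\item[(b)] For every thin $K$, the block $P[K,K^c]$ is within $N^{-6}$ of a
matrix of rank at most $W$.
\end{itemize}
In particular, $\kappa(K)\le4W$ for every thin $K$.
\end{lemma}

\begin{proof}
Let $B$ be admissible, with parameters $K$ and $\lambda$, and let $X$ be an arc.
Put $E:=I+(\lambda^{-1}-1)D_K$. For $f\in\U$, we have
$MEf-Ef=(\lambda^{-1}-1)(MD_K-D_KM)f$. So, on a subspace of $\U$ of codimension
at most $W$,
\[
\|MEf-Ef\|_\infty\le N^{-5}\|Ef\|_\infty .
\]
Intersect this subspace with the one from Lemma \ref{lem:dominate}, and apply
$ME$, which is injective there. We obtain a subspace of $\U$, of dimension at
least $|B\cap X|-W-3$, on which $\max_{X^c}|f_x|\le3\max_X|f_x|$. We say that $X$
\emph{dominates} such a subspace.

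Do this for two bases attaining $\kappa(X)$, using $X$ for the first and $X^c$
for the second. We get $\F$ dominated by $X$, and $\F'$ dominated by $X^c$, with
\[
\dim\F+\dim\F'-r\ge\kappa(X)-3W .
\]
By the Hahn--Banach theorem and the Cauchy--Schwarz inequality, there is a
nonnegative $m\times m$ matrix $Q$, with row sums at most 1, such that
$f_x^2\le9\sum_{i\in X}Q_{xi}f_i^2$ for all $f\in\F$ and $x\notin X$. Let
$Q_1,\dots,Q_4$ be these matrices for $X_1,X_1^c,X_2,X_2^c$, and define
\[
\nu:=\sum_{j\ge0}\Big(\tfrac18(Q_1+\dots+Q_4)^\top\Big)^j\big(\rho+\tfrac1N{\bf 1}\big).
\]
Then $\sum_x\nu_x\le4$, and $Q_a^\top\nu\le8\nu$ for each $a$. So
$\sum_{X^c}\nu_xf_x^2\le72\sum_X\nu_xf_x^2$ on $\F$, and symmetrically on
$\F'$. By the minimax principle, the compression of $D_X$ to the range of $P$ has
at least $\dim\F+\dim\F'-r$ eigenvalues $p$ in $[1/73,72/73]$. The nonzero
numbers $\sqrt{p(1-p)}$, over all of its eigenvalues, are the nonzero singular
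values both of $P[X,X^c]$ and of $(I-P)D_XP$. This proves (a).

For (b), put $V:=\diag(\nu)^{1/2}$. Since $VMV^{-1}$ is a projection onto the
range of $P$,
\[
(I-P)D_KP=(I-P)\,V(D_KM-MD_K)V^{-1}P .
\]
The condition number of $V$ is at most $2\sqrt N$, so Lemma \ref{lem:tree}
gives (b). The last statement follows by taking $X_1=K$.
\end{proof}

The next lemma says that little flux can enter a deeply nested thin interval.

\begin{lemma}\label{lem:flux}
Let $K_0\supset K_1\supset K_2$ be thin intervals whose consecutive left ends
are at distance at least $6W$. For all $f\in\U$ and $q\in\U^\perp$,
\[
\Big|\sum_{i\in K_1}q_if_i\Big|\le
2\|f\|_\infty\Big(\sum_{i\in K_0\setminus K_2}|q_i|+N^{-19}\|q\|_1\Big).
\]
\end{lemma}

\begin{proof}
For $a=1,2$, let $X_a$ and $Y_a$ be the parts of $K_{a-1}\setminus K_a$ to the
left and right of $K_a$. Put $Z:=K_0\setminus K_2$. Apply Lemma
\ref{lem:active} with $\rho$ supported on $Z$ and proportional to $|q|$ there
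(any $\rho$ will do if $q$ vanishes on $Z$).

The blocks $P[X_a,K_a]$ and $P[X_a,K_{a-1}^c]$ are each within $N^{-6}$ of rank
at most $W$, by (b). So, by (a), $P[X_a,Y_a]$ has at least $W$ singular values
that are at least $1/10$. Lemma \ref{lem:decay} now gives
$|P_{ij}|\le e^{-W/200}\le N^{-20}$ whenever $i\in K_a$ and $j\notin K_{a-1}$.

Put $\tilde q_i:=q_i/\sqrt{\nu_i}$ and $\tilde f_i:=\sqrt{\nu_i}f_i$. Then
$P\tilde q=0$ and $P\tilde f=\tilde f$, so
\[
\sum_{i\in K_1}q_if_i=\tilde q^\top(D_{K_1}P-PD_{K_1})\tilde f .
\]
The matrix in parentheses has norm at most 1, and its entries outside
$Z\times Z$ have absolute value at most $N^{-20}$. To finish, use
$\|\tilde q_Z\|_2\le\sum_Z|q_i|$, $\|\tilde f\|_2\le2\|f\|_\infty$,
$\|\tilde q\|_1\le\sqrt N\|q\|_1$ and
$\|\tilde f\|_1\le2\sqrt N\|f\|_\infty$.
\end{proof}

\subsection{Choosing the interval and the basis}

\begin{proof}[Proof of Proposition \ref{prop:key}]
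For a small absolute constant $\epsilon>0$, put
\[
s:=2\lceil100L\rceil,\quad \lambda:=\frac{\epsilon}{Ws},\quad
\eta:=\frac{\epsilon\lambda}{W},\quad p:=\Big\lceil\frac{2L}{\eta}\Big\rceil,
\quad R:=30Wsp .
\]
Then $\lambda\ge1/N$ and $R=O(L^{12})$. By the \emph{diameter} of an interval we
mean the $\kappa$-diameter of its gaps, including its ends.

\smallskip\noindent{\bf The interval.}
If $\{1,\dots,m\}$ has diameter at most $R$, take $K:=\{1,\dots,m\}$, with the
root at its left end. Only Claim 1 below is needed in this case.

Otherwise, let $K^*$ be a minimal thin interval of diameter greater than $R$.
Its two children share an end, so its diameter is at most $2R$. Some gap of
$K^*$ is at distance greater than $R/2$ from the left end of $K^*$. Descend the
tree from $K^*$ to a singleton adjacent to this gap. At each step, the left end
stays fixed or passes over a thin interval, so it moves by at most $4W$.

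Record $K^*$, and then record an interval whenever its left end is at distance
at least $6W$ from the last recorded left end. Consecutive recorded left ends are
at distance between $6W$ and $10W$, so we record more than $sp$ intervals. Their
masses lie in $[1,N]$, and $(1+\eta)^p>N$. So there are consecutive recorded
intervals $K_0\supset\dots\supset K_s$ with
\[
\mu(K_0\setminus K_s)\le\eta\,\mu(K_s).
\]
Take $K:=K_s$, and put the root at the left end of $K_0$.

\smallskip\noindent{\bf The basis.}
In the order of this root, let $Y^-$ and $Y^+$ be the intervals before and after
$K$. Give each of $Y^-,K,Y^+$ a parameter, uniform on $[0,\frac14]$. Put
$d:=\lceil\log_2m\rceil$, and give each dyadic interval of length at most $2^d$,
including the singletons, a parameter uniform on $[0,\frac1{4(d+1)}]$. All
parameters are independent. Let $w_x$ be the exponential of the sum of the
parameters of the intervals containing $x$, multiplied by $\lambda$ if $x\in K$.

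These weights are almost surely generic, and their alternating basis $B$ is
admissible. Lemma \ref{lem:average} applies to each parameter, for almost all
values of the others.

\smallskip\noindent{\bf Claim 1:} $\E\,c(K,K)=O(L^{14})\,\mu(K)$.

The complement of any $x$ is a union of at most $d$ dyadic intervals. For each of
them, $\Delta$ in Lemma \ref{lem:average} is at most the distance from the root
to the gap after $x$. This distance is at most $2R$ if $x\in K$, and it is always
at most $N$. Including the diagonal term, we get
\begin{equation}\label{eq:rows}
\E\,\Lambda_x(\{1,\dots,m\})=
\begin{cases}O(L^2R),&x\in K,\\ O(L^2N),&\text{for every }x.\end{cases}
\end{equation}
The weights on $K$ are within a factor 2 of each other, so the claim follows.

\smallskip\noindent{\bf Claim 2:} $\E\,c(K,K^c)=O(\epsilon)\,\mu(K)$.

Let $x\in K$, and increase the parameter of $Y^-$ or of $Y^+$. By Lemma
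\ref{lem:compare}, an interval whose weights are unchanged loses at most 3 basis
elements. Apply this to the part of $K$ up to $x$ in the first case, and to the
part after $x$ in the second. In both cases,
\[
\Delta\le\kappa(Y^-)+\kappa(K)+3=O(Ws).
\]
So $\E\,\Lambda_x(K^c)=O(Ws)$. The claim follows from
$\sum_{i\notin K}|\Pi_{xi}|\le2\lambda\Lambda_x(K^c)$.

\smallskip\noindent{\bf Claim 3:} $\E\,c(K_0\setminus K,K)=O(\epsilon)\,\mu(K)$.

Let $x\notin K$, and increase the parameter of $K$. Then $K$ loses at most $4W$
basis elements, and any interval disjoint from $K$ loses at most 3. So
$\Delta\le4W+6$, and $\E\,\Lambda_x(K)=O(W)$. The claim follows from
$\sum_{i\in K}|\Pi_{xi}|\le2\Lambda_x(K)/\lambda$ and
$\mu(K_0\setminus K)\le\eta\mu(K)$.

\smallskip\noindent{\bf Claim 4:} $\E\,c(K_0^c,K)\le N^{-10}$.

Let $x\notin K_0$. If $x\in B$, then it contributes nothing. Otherwise, define
$q\in\U^\perp$ by $q_x:=1$ and $q_i:=-\Pi_{xi}$ for $i\ne x$. In the order of the
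root, all of $K_0$ precedes $x$. So the products $q_ig_i$, for $i\in K_0$, weakly
have a common sign. Hence
\[
\Phi_j:=\sum_{i\in K_j}|q_i|w_i=\Big|\sum_{i\in K_j}q_ig_i\Big|
\qquad(0\le j\le s).
\]
We have $\|g\|_\infty\le2$, and $w\ge1$ outside $K$. So Lemma \ref{lem:flux}
gives, for $j\le s-2$,
\[
\Phi_{j+2}\le\Phi_{j+1}\le4(\Phi_j-\Phi_{j+2})+4N^{-19}\|q\|_1 .
\]
Therefore $\Phi_{j+2}\le\frac45\Phi_j+N^{-19}\|q\|_1$. As $\Phi_0\le2\|q\|_1$,
iterating gives $\Phi_s\le N^{-18}\|q\|_1$, and so
$\sum_{i\in K}|\Pi_{xi}|\le N^{-17}\|q\|_1$. By \eqref{eq:rows},
$\E\|q\|_1=O(L^2N^2)$. The claim follows, since the total mass is at most $N$.

\smallskip
Recall that $\mu(K)\ge1$. For small $\epsilon$ and large $N$, Claims 2--4 give
\[
\E\big[c(K,K^c)+c(K^c,K)\big]\le\mu(K)/8 .
\]
Let $\Gamma$ be four times the factor in Claim 1. By Markov's inequality, both
conclusions of the proposition hold with probability at least $1/2$.
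\end{proof}

\section{Remarks}\label{sec:remarks}

The tree and the metric are needed only for the analysis. Given a strict space
with its order, we can try all $O(m^3)$ choices of a root and an interval $K$,
draw the weights as above, and test the two inequalities of Proposition
\ref{prop:key} directly. Each alternating basis is found by linear optimization.
So, in exact real arithmetic, the induction of \S\ref{sec:reduce} can be carried
out by solving an expected polynomial number of linear-optimization problems.

The determinant alone cannot identify a good block. The following example is of
the kind used in \cite{XFLP}. Let $U:=(I~~{\bf 1})^\top\in\R^{(r+1)\times r}$,
and let $A:=U({\bf 1}{\bf 1}^\top+\epsilon I)^{-1}U^\top$ with $\epsilon>0$. This
matrix is Chebyshev, and all of its $r\times r$ minors have the same absolute
value. The leading block solution has 1-norm $r^2+\epsilon r$, while
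$\diag(\epsilon,\dots,\epsilon,1)$ is a generalized inverse with 1-norm
$1+\epsilon r$. The column space of $U$ also shows that the mean in Theorem
\ref{thm:interp} cannot be replaced by a maximum: for every basis, the omitted
coordinate has absolute row sum $r$.

A logarithmic factor is necessary in Theorem \ref{thm:interp} and in Corollary
\ref{cor:ah}, by a classical averaging argument \cite{Cheney}. For odd $r$, let
$A$ be the orthogonal projector onto the trigonometric polynomials of degree at
most $(r-1)/2$, sampled at $4r$ equally spaced points. The identity is an
ah-symmetric generalized inverse, with 1-norm $4r$. The transpose of any
ah-symmetric reflexive generalized inverse is a projection onto the range of
$A$, as is any interpolation matrix. Averaging such a projection over cyclic
shifts gives $A$. So its 1-norm is at least $\|A\|_1=\Omega(r\log r)$.

We have not tried to optimize the exponents 14 and 28, and our bounds improve
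on $r$ and $r^2$ only for very large $r$. It is natural to ask whether
$O(\log2r)$ is the truth in Theorem \ref{thm:interp}. Our results also do not
determine the best factor for block solutions of matrices that are not
Chebyshev.

\end{document}
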